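\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{Orthogonal Structural Decomposition for Quantum Finite-level Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
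A quantum $n$-level system coupled to $m$ fields, with identity scattering matrix, has a bilinear input-output model. For $n=2$ and $m=1$, Zhang and Petersen brought this model to Kalman form by a rotation. We prove that an orthogonal Kalman decomposition exists for all $n$ and $m$, all Hamiltonians and all coupling operators, when controllability and observability are defined by the invariant subspaces of the bilinear model. Moreover, a single orthogonal matrix gives the decomposition for every selection of input quadratures simultaneously. We also obtain a sharp bound on the number of controllable subspaces, and a necessary and sufficient condition for a measurement to be back-action evading (BAE) under arbitrary coherent driving. Examples show that three features of the two-level theorem cannot be retained when $n\ge3$: the linear observability matrix, the block diagonal drift, and implementation of the transformation by a unitary conjugation.
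\end{abstract}

\section{Introduction}\label{sec:intro}

The control of quantum memories, sensors and networks depends on knowing which variables of a device are disturbed by a given input field, and which can be read from a given output field. For quantum linear systems, this information is displayed by the quantum Kalman decomposition \cite{ZGPG18}. It locates decoherence-free (DF) subsystems, quantum non-demolition (QND) variables and BAE measurements. For finite-level systems, much of the structure theory starts from the Lindblad generator. The DF subalgebra and the decomposition it induces are described in \cite{DFSU16}, generators with an invariant subalgebra are classified in \cite{HC22}, and observable operator subspaces are used for exact model reduction in \cite{GTTV24}, \cite{GVT25}.

Finite-level systems also have an input-output model in the Heisenberg picture, which is bilinear in the system variables and the input fields \cite{DMP16}. Zhang and Petersen \cite[Theorems 4.1 and 5.1]{ZP20} showed that, for two levels and one field, a rotation separates its controllable and observable parts. They suggested the $n$-level case as a topic for further work. The closest subsequent paper known to us is that of Gu, Zhang and Petersen \cite{GZP26}. For $n$ levels, they characterize the transformations preserving the commutation and anticommutation relations. They split off a DF subsystem from a subspace whose projector is assumed, among other conditions, to commute with the drift matrix \cite[Theorem 2]{GZP26}. They also give conditions for QND variables and a sufficient condition for BAE measurements.

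In this paper, we establish the full orthogonal decomposition for $n$ levels and $m$ fields. As in \cite{ZP20}, \cite{GZP26}, the scattering matrix is the identity. Nothing is assumed about the Hamiltonian or the coupling operators. The main result, Theorem \ref{thm:main}, also treats any subspace of input quadratures in place of the whole input. Given an arbitrary output matrix, there is one orthogonal matrix $T$ whose columns span the four Kalman subspaces for \emph{all} selections of inputs. Theorem \ref{thm:four} gives the resulting form when all inputs are selected. Theorem \ref{thm:BAE} characterizes the input-output pairs that are decoupled under every coherent drive, and hence the BAE measurements in the sense of Definition \ref{def:BAE}.

Our statement differs from the two-level one in three respects. Observability is that of bilinear systems theory, the transformed drift matrix is block triangular, and $T$ need not come from a unitary conjugation. Section \ref{sec:example} shows that none of the corresponding features of \cite{ZP20} can be retained when $n\ge3$. The two-level decomposition itself is recovered, for any number of fields, in Corollary \ref{cor:two}.

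The difficulty for $n\ge3$ is that the orthogonal complement of an invariant subspace need not be invariant. We overcome it by showing that the orthogonal projector onto each controllable subspace is a noncommutative polynomial in the system matrices (Lemma \ref{lem:proj}). That the trace inner product should remain the right one for non-unital dynamics was suggested by a theorem of Franz, Freslon and Skalski \cite{FFS22}, by which the Gaussian part of a compact quantum group is of Kac type. Their theorem is not used in the proofs.

Section \ref{sec:pre} collects two facts on projections, and Section \ref{sec:model} sets up the model. Section \ref{sec:special} treats two-level and unital systems, and Section \ref{sec:general} treats all systems. Examples and conclusions follow in Sections \ref{sec:example} and \ref{sec:con}. The theorems of Section \ref{sec:general} are proved in two appendices.

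{\it Notation.} We write $\imath=\sqrt{-1}$. The space $\M_n$ of complex $n\times n$ matrices carries the inner product $\langle Z,Z'\rangle=\frac12\Tr(Z^*Z')$, and $\mathbb{H}_n$ is its real subspace of Hermitian matrices. Put $\{Z,Z'\}=ZZ'+Z'Z$ and $\mathrm{Im}\,Z=(Z-Z^*)/(2\imath)$. The adjoint of a linear map $\Phi$ is $\Phi^\dag$. A \emph{subalgebra} $\cA\subset\M_n$ always contains $I$ and is closed under $Z\mapsto Z^*$. Its commutant is $\cA'$.

\section{Orthogonal projections}\label{sec:pre}

Both lemmas of this section are standard. We include their short proofs.

\begin{lemma}\label{lem:E}
Let $E$ be the orthogonal projection of $\M_n$ onto a subalgebra $\cA$, and let $F=\id-E$. Then $E$ and $F$ preserve $\mathbb{H}_n$, and
\begin{equation}\label{eq:bimodule}
F([L,Z])=[F(L),Z],\qquad L\in\M_n,\ Z\in\cA.
\end{equation}
In particular, $[L,\cA]\subset\cA$ if and only if $F(L)\in\cA'$.
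\end{lemma}

\textbf{Proof.} Both $\cA$ and $\cA^\perp$ are closed under adjoints and under left and right multiplication by $\cA$. Hence $E$ and $F$ commute with these operations. $\blacksquare$

\begin{lemma}\label{lem:poly}
Let $\Phi$ be a linear operator on a finite-dimensional real inner product space, and let $D$ be a linear map from this space to another one. Suppose that $\Ker D\subset\Ker\Phi$ and $\langle x,\Phi x\rangle=-\|Dx\|^2$ for all $x$. Then the orthogonal projection onto $(\Ker D)^\perp$ equals $p(\Phi)$ for a real polynomial $p$ with $p(0)=0$.
\end{lemma}

\textbf{Proof.} The hypotheses give $\Ker\Phi=\Ker D$ and $\Phi+\Phi^\dag=-2D^\dag D$. Thus $\Phi^\dag$ also vanishes on $\Ker D$. It follows that $\Phi=0\oplus\Phi_1$ on $\Ker D\oplus(\Ker D)^\perp$, with $\Phi_1$ invertible. If $\chi$ is the characteristic polynomial of $\Phi_1$, take $p=1-\chi/\chi(0)$. $\blacksquare$

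\medskip
We also use the structure theorem for matrix algebras \cite[Section III.1]{Da96}. For each subalgebra $\cA$ there is a unitary identification $\mathbb{C}^n=\bigoplus_j\mathbb{C}^{p_j}\otimes\mathbb{C}^{q_j}$ under which
\begin{equation}\label{eq:wedderburn}
\cA=\bigoplus_j\M_{p_j}\otimes I_{q_j},\qquad \cA'=\bigoplus_jI_{p_j}\otimes\M_{q_j}.
\end{equation}

\section{An input-output model of finite-level systems}\label{sec:model}

Let $n\ge2$ and $s=n^2-1$. Fix an orthonormal basis $\sigma_1,\dots,\sigma_s$ of the traceless Hermitian matrices, and put $X=[\sigma_1\ \cdots\ \sigma_s]^\top$. The system is specified by a Hamiltonian $H\in\mathbb{H}_n$ and coupling operators $L_1,\dots,L_m\in\M_n$. Define
\[
Q_k=L_k+L_k^*,\qquad Q_{m+k}=-\imath(L_k-L_k^*),\qquad J=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.
\]
For $u\in\R^{2m}$, put
\[
Q(u)=\sum_{\mu=1}^{2m}u_\mu Q_\mu,\qquad G(u)=\tfrac12Q(Ju),\qquad \delta(u)Z=\imath[G(u),Z].
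\]
We write $G_\mu$ and $\delta_\mu$ when $u$ is the $\mu$th standard basis vector. Each $\delta(u)$ is skew-adjoint. The Lindblad generator in the Heisenberg picture is
\[
\cG Z=\imath[H,Z]+\sum_{k=1}^m\mathcal{D}_{L_k}Z,\qquad \mathcal{D}_LZ=\tfrac12\big(L^*[Z,L]+[L^*,Z]L\big).
\]

In terms of the input quadratures $W=[W_1\ \cdots\ W_{2m}]^\top$, the Hudson--Parthasarathy equations \cite{HP84} take the form \cite{DMP16}, \cite{GZP26}
\begin{equation}\label{eq:sys}
dX=(A_0+AX)\,dt+\sum_{\mu=1}^{2m}B_\mu X\,dW_\mu,\qquad dY=(C_0+CX)\,dt+dW,
\end{equation}
with real coefficients
\[
A_{\alpha\beta}=\langle\sigma_\beta,\cG\sigma_\alpha\rangle,\qquad (B_\mu)_{\alpha\beta}=\langle\sigma_\beta,\delta_\mu\sigma_\alpha\rangle,\qquad C_{\mu\beta}=\langle\sigma_\beta,Q_\mu\rangle,
\]
and $(A_0)_\alpha=\frac1n\Tr(\cG\sigma_\alpha)$, $(C_0)_\mu=\frac1n\Tr Q_\mu$. The matrices $B(u)=\sum_\mu u_\mu B_\mu$ are skew-symmetric. The offset $C_0$ plays no role. Indeed, replacing $L_k$ by $L_k-\gamma_kI$ and $H$ by $H-\sum_k\mathrm{Im}(\gamma_k^*L_k)$ leaves $A_0,A,B_\mu,C$ unchanged, so the $L_k$ may be made traceless as in \cite{ZP20}.

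Let $\mathbb{A}$ be the real algebra generated by $I,A,B_1,\dots,B_{2m}$. A subspace of $\R^s$ is called \emph{invariant} if every matrix in $\mathbb{A}$ maps it into itself.

\begin{definition}\label{def:co}
For a subspace $\cU\subset\R^{2m}$ of input directions, the controllable subspace $R_c(\cU)$ is the smallest invariant subspace containing $\Range B(u)$ for all $u\in\cU$. Its orthogonal projector is denoted by $P_\cU$. For a real output matrix $\hat C$ with $s$ columns, the unobservable subspace is $R_{\bar o}=\bigcap_{M\in\mathbb{A}}\Ker(\hat CM)$. The system is controllable if $R_c(\R^{2m})=\R^s$, and observable if $R_{\bar o}=\{0\}$.
\end{definition}

With $R_{\bar c}=R_c(\cU)^\perp$ and $R_o=R_{\bar o}^\perp$, the four Kalman subspaces are
\begin{equation}\label{eq:four}
R_{co}=R_c\cap R_o,\quad R_{c\bar o}=R_c\cap R_{\bar o},\quad R_{\bar co}=R_{\bar c}\cap R_o,\quad R_{\bar c\bar o}=R_{\bar c}\cap R_{\bar o}.
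\end{equation}
They are mutually orthogonal. They span $\R^s$ if and only if the orthogonal projectors onto $R_c$ and $R_o$ commute.

\begin{remark}
Let $B=[B_1\ \cdots\ B_{2m}]$. Then $R_c(\R^{2m})=\Range[B\ AB\ \cdots\ A^{s-1}B]$, so controllability agrees with that in \cite{ZP20}. The subspace $R_{\bar o}$ is the usual one for bilinear systems \cite{DIR74}. In its place, \cite{ZP20} uses the kernel of the linear observability matrix $\cO$ with block rows $C,CA,\dots,CA^{s-1}$. That kernel need not be invariant under the $B_\mu$.
\end{remark}

A coherent drive replaces $dW$ by $dW+f(t)\,dt$ with $f(t)\in\R^{2m}$. The mean $a(t)$ of $X(t)$ then satisfies
\begin{equation}\label{eq:bloch}
\dot a=A_0+\big(A+B(f(t))\big)a,
\end{equation}
and the system contributes the signal $v^\top Ca(t)$ to the mean of the output $v^\top Y$.

\begin{definition}\label{def:BAE}
Let $\cU,\cV\subset\R^{2m}$ be subspaces. The outputs $\cV$ are decoupled from the inputs $\cU$ if replacing $f$ by $f+g$ leaves $v^\top Ca(\cdot)$ unchanged for every $v\in\cV$, every initial state, and all piecewise constant $f,g$ with $g(t)\in\cU$. If also $\cU\perp\cV$, so that there is no direct feedthrough, the system realizes a BAE measurement of $\cV$ with respect to $\cU$.
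\end{definition}

As usual, $Z\in\mathbb{H}_n$ is a QND variable if $[Z(t_1),Z(t_2)]=0$ for all $t_1,t_2\ge0$.

\section{A special case: $n=2$ or $A_0=0$}\label{sec:special}

Define a Hermitian matrix $K$ and a real symmetric matrix $\Delta$ by
\[
K=\sum_{k=1}^m[L_k,L_k^*],\qquad \Delta_{\alpha\beta}=\tfrac14\Tr\big(K\{\sigma_\alpha,\sigma_\beta\}\big).
\]
The following identity is one of the physical realizability relations of \cite{DMP16}; see also \cite[Eq. (16)]{GZP26}.

\begin{lemma}\label{lem:PR}
For every system, $K=\frac n2A_0^\top X$ and
\begin{equation}\label{eq:PR}
(\cG+\cG^\dag)Z=\sum_\mu\delta_\mu^2Z+\tfrac12\{K,Z\},\qquad A+A^\top=\sum_\mu B_\mu^2+\Delta.
\end{equation}
\end{lemma}

\textbf{Proof.} Expanding the commutators gives
\begin{align*}
(\cG+\cG^\dag)Z&=\sum_k\big(L_k^*ZL_k+L_kZL_k^*-\{L_k^*L_k,Z\}\big),\\
\sum_\mu\delta_\mu^2Z&=\sum_k\big(L_k^*ZL_k+L_kZL_k^*-\tfrac12\{L_k^*L_k+L_kL_k^*,Z\}\big).
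\end{align*}
Subtraction yields the first identity in \eqref{eq:PR}, and taking matrix entries yields the second. Finally, $\cG^\dag I=K$ is traceless, and $(A_0)_\alpha=\frac2n\langle K,\sigma_\alpha\rangle$. $\blacksquare$

\begin{theorem}\label{thm:special}
Suppose that $n=2$ or $A_0=0$, and fix $\hat C$. Then $\R^s$ is an orthogonal sum of invariant subspaces $S_1,\dots,S_r$ such that $R_o$ and every $R_c(\cU)$ are sums of some of the $S_i$. In an adapted orthonormal basis, $A$ and all $B_\mu$ are block diagonal.
\end{theorem}

\textbf{Proof.} If $A_0=0$, then $K=0$. If $n=2$, each $\{\sigma_\alpha,\sigma_\beta\}$ is scalar. In both cases $\Delta=0$, so $\mathbb{A}$ is closed under transposition by \eqref{eq:PR}. Orthogonal complements of invariant subspaces are therefore invariant. Split $R_o$ and $R_{\bar o}$ orthogonally into minimal nonzero invariant subspaces $S_i$. The invariant subspace generated by the $B(u)S_i$, $u\in\cU$, is $\{0\}$ or $S_i$, and $R_c(\cU)$ is the sum of these subspaces. $\blacksquare$

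\medskip
For two levels, the linear observability matrix can be used as well. The case $m=1$ of the next result is the splitting obtained in \cite[Theorems 4.1 and 5.1]{ZP20}.

\begin{corollary}\label{cor:two}
Let $n=2$ and $\cU=\R^{2m}$. If $R_{\bar o}$ is replaced by $\Ker\cO$, the four subspaces \eqref{eq:four} span $\R^3$, and a rotation adapted to them makes $A$ block diagonal.
\end{corollary}

\textbf{Proof.} Up to order and signs, the $B_\mu$ are the cross products with the rows of $C$. Hence $A+A^\top=C^\top C-\Tr(C^\top C)I$. The subspace $\Range\cO^\top$ contains $\Range C^\top$ and is preserved by $A^\top$, so it is also preserved by $A$. By Theorem \ref{thm:special}, both matrices preserve $R_c$ too. Thus $A$ preserves the four subspaces.

They clearly span $\R^3$ if $R_c=\R^3$ or $C=0$. Otherwise, the rows of $C$ are multiples of one vector $c^\top\ne0$, and $R_c=c^\perp$. Then $A^\top$ preserves $\R c$, so $\Range\cO^\top=\R c=R_{\bar c}$, and they span $\R^3$ again. $\blacksquare$

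\section{The general case}\label{sec:general}

We now allow arbitrary $n$ and $A_0$, so that $\mathbb{A}$ need not be closed under transposition. Three lemmas lead to Theorem \ref{thm:main}. The first is the computation behind the series product \cite{GJ09}. A closely related normal form is given in \cite[Theorem 4]{HC22}.

\begin{lemma}\label{lem:split}
A subalgebra $\cA$ is preserved by all $\delta_\mu$ if and only if $L_k=L_k^{(1)}+L_k^{(2)}$ with $L_k^{(1)}\in\cA$ and $L_k^{(2)}\in\cA'$ for every $k$. For any such splitting, put $H_c=\sum_k\mathrm{Im}(L_k^{(2)*}L_k^{(1)})$ and $h=F(H-H_c)$, with $F$ as in Lemma \ref{lem:E}. Then $h$ is Hermitian and
\begin{equation}\label{eq:leak}
F\cG Z=\imath[h,Z],\qquad Z\in\cA.
\end{equation}
\end{lemma}

\textbf{Proof.} The $G_\mu$ have the same complex span as the $L_k$ and $L_k^*$, so the first assertion follows from Lemma \ref{lem:E}. For $Z\in\cA$,
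\[
\mathcal{D}_{L_k}Z-\mathcal{D}_{L_k^{(1)}}Z=\tfrac12\big(L_k^{(2)*}[Z,L_k^{(1)}]+[L_k^{(1)*},Z]L_k^{(2)}\big)=-\imath\big[\mathrm{Im}(L_k^{(2)*}L_k^{(1)}),Z\big].
\]
Hence $\cG Z-\imath[H-H_c,Z]\in\cA$. Apply $F$ and use \eqref{eq:bimodule}. $\blacksquare$

\medskip
The next lemma says that the term $K$ in \eqref{eq:PR} contributes nothing to the quadratic form obtained by leaving such a subalgebra and returning to it.

\begin{lemma}\label{lem:return}
If a subalgebra $\cA$ is preserved by all $\delta_\mu$, then
\[
\langle Z,\cG F\cG Z\rangle=-\|F\cG Z\|^2\qquad\text{for all Hermitian }Z\in\cA.
\]
\end{lemma}

\textbf{Proof.} Let $Z_1=F\cG Z$. This matrix is orthogonal to $\cA$, which contains each $\delta_\mu^2Z$. By \eqref{eq:PR},
\[
\langle Z,\cG Z_1\rangle=\langle\cG^\dag Z,Z_1\rangle=-\|Z_1\|^2+\tfrac12\langle\{K,Z\},Z_1\rangle.
\]
By Lemma \ref{lem:split}, $K=K^{(1)}+K^{(2)}$, where $K^{(j)}=\sum_k[L_k^{(j)},L_k^{(j)*}]$. Here $K^{(1)}\in\cA$, so $\{K^{(1)},Z\}$ is orthogonal to $Z_1$. Also, $K^{(2)}\in\cA'$ is Hermitian and commutes with $Z$. Thus \eqref{eq:leak} gives
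\[
\tfrac12\langle\{K^{(2)},Z\},Z_1\rangle=\tfrac{\imath}{2}\Tr\big(K^{(2)}Z[h,Z]\big)=\tfrac{\imath}{2}\Tr\big(h[Z,K^{(2)}Z]\big)=0.\qquad\blacksquare
\]

Let $\mathbb{I}_\cU$ be the two-sided ideal of $\mathbb{A}$ generated by the $B(u)$, $u\in\cU$. By definition, $R_c(\cU)$ is the sum of the ranges of the matrices in $\mathbb{I}_\cU$. Let $\cN_\cU$ be the largest subspace of $\M_n$ that is preserved by $\cG$ and all $\delta_\mu$, and annihilated by $\delta(u)$ for every $u\in\cU$.

\begin{lemma}\label{lem:proj}
For every subspace $\cU\subset\R^{2m}$, we have $P_\cU\in\mathbb{I}_\cU$. Moreover, $\cN_\cU$ is a subalgebra, and its traceless Hermitian elements are the $x^\top X$ with $x\in R_c(\cU)^\perp$.
\end{lemma}

\textbf{Proof.} Let $\mathfrak{G}$ be the real algebra of maps generated by $\id$, $\cG$ and the $\delta_\mu$. Let $\mathfrak{J}$ be its two-sided ideal generated by the $\delta(u)$, $u\in\cU$. These maps, and projections onto subalgebras, are determined by their restrictions to $\mathbb{H}_n$. Lemma \ref{lem:poly} will be applied on that space.

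Call a subalgebra $\cA$ \emph{good} if $\delta(u)\cA=0$ for all $u\in\cU$ and its orthogonal projection $E$ satisfies $F=\id-E\in\mathfrak{J}$.

\emph{Step 1: a good subalgebra exists.} Let $u_1,\dots,u_\ell$ be a basis of $\cU$. Apply Lemma \ref{lem:poly} to $\Phi=\sum_j\delta(u_j)^2\in\mathfrak{J}$ and $DZ=(\delta(u_j)Z)_j$. It shows that the commutant of $G(u_1),\dots,G(u_\ell)$ is good.

\emph{Step 2: a good subalgebra $\cA$ of least dimension is preserved by $\cG$ and all $\delta_\mu$.} Suppose that it is not. If some $\delta_\mu$ does not preserve $\cA$, put
\[
DZ=(F\delta_\mu EZ)_{\mu=1}^{2m},\qquad \Phi=\sum_\mu E\delta_\mu F\delta_\mu E.
\]
If all $\delta_\mu$ preserve $\cA$ but $\cG$ does not, put
\[
D=F\cG E,\qquad \Phi=E\cG F\cG E.
\]
In both cases, $D\neq0$ and $\Ker D\subset\Ker\Phi$. We also have $\langle Z,\Phi Z\rangle=-\|DZ\|^2$ on $\mathbb{H}_n$. This follows from skew-adjointness in the first case, and from Lemma \ref{lem:return}, applied to $EZ$, in the second. Since $E\in\mathfrak{G}$ and $F\in\mathfrak{J}$, we have $\Phi\in\mathfrak{J}$.

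By \eqref{eq:bimodule} or \eqref{eq:leak}, $\cA_1=\cA\cap\Ker D$ consists of the elements of $\cA$ commuting with certain Hermitian matrices, namely the $F(G_\mu)$ or $h$. Hence $\cA_1$ is a subalgebra, and it is strictly smaller than $\cA$. Let $E_1$ be its orthogonal projection. As $\Ker D=\cA_1\oplus\cA^\perp$, Lemma \ref{lem:poly} gives $E-E_1=p(\Phi)\in\mathfrak{J}$. Then $\id-E_1=F+(E-E_1)\in\mathfrak{J}$. So $\cA_1$ is good, contrary to minimality.

\emph{Step 3: identification of $\cA$.} Step 2 gives $\cA\subset\cN_\cU$. Conversely, every map in $\mathfrak{J}$ annihilates $\cN_\cU$. In particular $F$ does, so $\cA=\cN_\cU$.

For $\Psi\in\mathfrak{G}$, define the matrix $[\Psi]_{\alpha\beta}=\langle\sigma_\beta,\Psi\sigma_\alpha\rangle$. Each such $\Psi$ preserves $\R I$, so $[\Psi_1\Psi_2]=[\Psi_2][\Psi_1]$. Thus $\Psi\mapsto[\Psi]$ maps $\mathfrak{G}$ onto $\mathbb{A}$ and $\mathfrak{J}$ onto $\mathbb{I}_\cU$. The matrix $P=[F]\in\mathbb{I}_\cU$ is the orthogonal projector with kernel $\{x:x^\top X\in\cN_\cU\}$. For $\Psi\in\mathfrak{J}$ we have $\Psi E=0$, and hence $(I-P)[\Psi]=0$. So $\Range P$ contains the range of every matrix in $\mathbb{I}_\cU$. Since $P$ itself lies in $\mathbb{I}_\cU$, we conclude that $P=P_\cU$. $\blacksquare$

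\medskip
We can now state the main result. Under an orthogonal transformation $\tilde X=T^\top X$, the system matrices become $\tilde A=T^\top AT$, $\tilde B_\mu=T^\top B_\mu T$, $\tilde A_0=T^\top A_0$ and $\tilde C=\hat CT$.

\begin{theorem}\label{thm:main}
Let $n$, $m$, $H$, $L_1,\dots,L_m$ and the output matrix $\hat C$ be arbitrary. There exist a matrix $T=[T_1\ \cdots\ T_r]\in\mathrm{SO}(s)$, partitioned into blocks of columns, and an integer $0\le q\le r$ with the following properties, where
\[
\cW_i=\{u\in\R^{2m}:B(u)T_i=0\}.
\]
\begin{description}
\item[(i)] Every $\tilde B_\mu$ is block diagonal, and $\tilde A$ is block lower triangular.
\item[(ii)] For every subspace $\cU\subset\R^{2m}$,
\begin{equation}\label{eq:main}
R_c(\cU)=\bigoplus_{i:\ \cU\not\subset\cW_i}\Range T_i,\qquad R_o=\bigoplus_{i\le q}\Range T_i.
\end{equation}
Thus, for every $\cU$, each of the four subspaces \eqref{eq:four} is spanned by columns of the same matrix $T$, and
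\[
\R^s=R_{co}\oplus R_{c\bar o}\oplus R_{\bar co}\oplus R_{\bar c\bar o}.
\]
\item[(iii)] For $i>j$, we have $\tilde A_{ij}=T_i^\top\Delta T_j$. This block vanishes unless $\cW_i\subset\cW_j$.
\item[(iv)] For each subspace $\cW\subset\R^{2m}$, the sum of the $\Range T_i$ with $\cW_i=\cW$ is independent of $\hat C$ and of the choice of $T$.
\end{description}
\end{theorem}

The matrix $T$ is constructed in {\bf Appendix A}, where the following theorem is also proved. It is the direct $n$-level counterpart of \cite[Theorem 5.1]{ZP20}.

\begin{theorem}\label{thm:four}
Let $\cU=\R^{2m}$, and let the rows of $\hat C$ lie in the row space of $C$. Order the columns of $T$ according to $(co,c\bar o,\bar co,\bar c\bar o)$. Then
\begin{gather*}
\tilde A=\begin{bmatrix}A_{co}&0&A_{13}&0\\A_{21}&A_{c\bar o}&A_{23}&A_{24}\\0&0&0&0\\0&0&0&A_{\bar c\bar o}\end{bmatrix},\qquad
\tilde A_0=\begin{bmatrix}A_{0,co}\\A_{0,c\bar o}\\0\\0\end{bmatrix},\\
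\tilde B_\mu=\mathrm{diag}(B_{\mu,co},B_{\mu,c\bar o},0,0),\qquad \tilde C=[C_{co}\ \ 0\ \ C_{\bar co}\ \ 0],
\end{gather*}
with $A_{\bar c\bar o}$ skew-symmetric. In addition, the following hold.
\begin{description}
\item[(i)] The $\bar co$ variables commute with one another and are constant in time. If $d=\dim R_{\bar co}$, then $d\le n-1$ and $\dim R_{c\bar o}\ge d(d+1)$.
\item[(ii)] An observable system is controllable.
\item[(iii)] The blocks $A_{13},A_{23},A_{24}$ are all zero or absent if and only if $A_0=0$ or the system is controllable.
\end{description}
\end{theorem}

Although $\cU$ ranges over a continuum, \eqref{eq:main} allows only finitely many controllable subspaces. The two bounds below are attained for every $n$, with suitable $m$, in Scenario 3 of Section \ref{sec:example}.

\begin{corollary}\label{cor:count}
At most $n(n-1)/2$ indices $i$ satisfy $\cW_i\ne\R^{2m}$. The number of distinct subspaces $R_c(\cU)$ is at most the number of partitions of the set $\{1,\dots,n\}$.
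\end{corollary}

\textbf{Proof.} Choose $u$ outside all the proper subspaces $\cW_i$. Each corresponding diagonal block of $T^\top B(u)T$ is nonzero and skew-symmetric, so it has rank at least two. The commutant of $G(u)$ has dimension at least $n$, so $B(u)$ has rank at most $n^2-n$. This proves the first bound.

Let $\mathfrak{g}\subset\mathfrak{u}(n)$ be the compact Lie algebra generated by the $\imath G_\mu$. Fix a maximal abelian Lie subalgebra $\mathfrak{t}$, and a basis of $\mathbb{C}^n$ in which it is diagonal. Every element of $\mathfrak{g}$ is carried into $\mathfrak{t}$ by an inner automorphism \cite[Chapter IV]{Kn02}. Hence each ideal $\mathfrak{k}$ is generated, as an ideal, by $\mathfrak{k}\cap\mathfrak{t}$.

Take for $\mathfrak{k}$ the ideal generated by the $\imath G(u)$, $u\in\cU$. If a subspace of $\M_n$ is preserved by all $\delta_\mu$, the elements of $\mathfrak{g}$ commuting with it form an ideal. Such a subspace therefore commutes with all $G(u)$, $u\in\cU$, if and only if it commutes with $\mathfrak{k}\cap\mathfrak{t}$. So $\cN_\cU$ is the largest subspace of $(\mathfrak{k}\cap\mathfrak{t})'$ preserved by $\cG$ and the $\delta_\mu$. The commutant of a set of diagonal matrices is determined by a partition of $\{1,\dots,n\}$. By Lemma \ref{lem:proj}, this partition determines $R_c(\cU)$. $\blacksquare$

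\medskip
We turn to BAE measurements. The next theorem is proved in {\bf Appendix B}. The equivalence of (a) and (b) is the familiar geometric criterion for disturbance decoupling, which goes back to linear systems theory \cite{Wo85}. Conditions (c) and (d) use the quantum structure.

\begin{theorem}\label{thm:BAE}
Let $T$ be as in Theorem \ref{thm:main}. For subspaces $\cU,\cV\subset\R^{2m}$, the following are equivalent.
\begin{description}
\item[(a)] The outputs $\cV$ are decoupled from the inputs $\cU$ in the sense of Definition \ref{def:BAE}.
\item[(b)] $v^\top CP_\cU=0$ for all $v\in\cV$.
\item[(c)] For each $i$, either $B(u)T_i=0$ for all $u\in\cU$, or $v^\top CT_i=0$ for all $v\in\cV$.
\item[(d)] There is a subalgebra $\cA$ such that $Q(v)\in\cA$ for $v\in\cV$, $G(u)\in\cA'$ for $u\in\cU$, and
\begin{equation}\label{eq:cascade}
L_k=L_k^{(1)}+L_k^{(2)},\qquad H=H^{(1)}+H^{(2)}+\sum_k\mathrm{Im}(L_k^{(2)*}L_k^{(1)}),
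\end{equation}
where $L_k^{(1)},H^{(1)}\in\cA$, $L_k^{(2)},H^{(2)}\in\cA'$, and $H^{(1)},H^{(2)}$ are Hermitian.
\end{description}
When $\cU\perp\cV$, each condition is necessary and sufficient for a BAE measurement of $\cV$ with respect to $\cU$.
\end{theorem}

The input quadrature conjugate to $v^\top W$ has direction $Jv$. For this pair, the criterion simplifies.

\begin{corollary}\label{cor:QND}
For $v\in\R^{2m}$, the following are equivalent: (1) the system realizes a BAE measurement of $\R v$ with respect to $\R Jv$; (2) $Q(v)$ commutes with $H$ and all $L_k$; (3) $Q(v)$ is a QND variable.
\end{corollary}

\textbf{Proof.} Put $Z=Q(v)=-2G(Jv)$, and note that $Jv\perp v$. If (1) holds, Theorem \ref{thm:BAE}(d) gives $Z\in\cA\cap\cA'$, and \eqref{eq:cascade} gives (2). If (2) holds, then $\cG Z=\delta_\mu Z=0$. So $Z$ is constant under every drive, which gives (1) and (3).

Suppose that (3) holds. Take the partial expectation of $[Z,Z(t)]=0$ in a coherent field state with constant drive $f$ on $[0,t]$. This gives $[Z,e^{t(\cG+\delta(f))}Z]=0$ for all $t\ge0$ and all $f$. Hence $[Z,\delta_\mu Z]=[Z,\cG Z]=0$. The map $[Z,\cdot\,]$ is self-adjoint, so it has the same kernel as its square. Thus $Z$ commutes with all $G_\mu$, and hence with all $L_k$ and $L_k^*$. Now $\cG Z=\imath[H,Z]$, and the same argument gives $[H,Z]=0$. $\blacksquare$

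\begin{remark}\label{rem:general}
Several comments are in order.
\begin{enumerate}
\item Eq. \eqref{eq:main} says that an input which is absent from the equation of a block cannot reach that block through the other blocks. Skew-symmetry of the $B_\mu$ alone does not imply this. On $\R^3$, take $B_1=e_1e_2^\top-e_2e_1^\top$ and $A=e_3e_1^\top$. The invariant line $\R e_3$ is annihilated by $B_1$, yet it is controllable.

\item By \eqref{eq:wedderburn}, condition \eqref{eq:cascade} means that the system is unitarily equivalent to a direct sum of series connections \cite{GJ09}. In each of them, the signals of $\cV$ belong to the upstream factor and the inputs $\cU$ act on the downstream factor. The equations for the variables in $\cA$ are closed and contain only the quadratures $w^\top W$ with $w\perp\cU$. Thus decoupling of the means forces decoupling of the operator equations.

\item For $\cU=\R^{2m}$, the algebra $\cN_\cU$ is the DF subalgebra. The splitting of $H$ along it is known \cite{DFSU16}, and related descriptions of DF and QND variables appear in \cite{GZP26}. Theorem \ref{thm:four} adds that this algebra is always orthogonally compatible with the observable subspace.
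\end{enumerate}
\end{remark}

\section{Examples}\label{sec:example}

Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices, and let $\tau_-=(\tau_1-\imath\tau_2)/2$.

\medskip
{\bf Scenario 1.} Consider a driven, damped atom with spectator levels. Let $n\ge3$, $m=1$ and $\cU=\R^2$. Write $\mathbb{C}^n=\mathbb{C}^2\oplus\mathbb{C}^{n-2}$, let $\Pi$ project onto the first summand, and extend the $\tau_j$ by zero. Take
\[
H=\tfrac12\tau_2,\qquad L=\tau_--\tfrac13(I-\Pi).
\]
The commutant of $L,L^*$ is $\mathbb{C}\Pi\oplus\M_{n-2}$. It commutes with $H$, so it equals $\cN_\cU$. We have $\cG\Pi=0$ and
\[
\cG\tau_1=\tau_3-\tfrac12\tau_1,\qquad \cG\tau_2=-\tfrac12\tau_2,\qquad \cG\tau_3=-\tau_1-\tau_3-\Pi.
\]
Put $\xi=\tau_1+\frac23\Pi$ and $\eta=\tau_3+\frac13\Pi$. Then
\[
Q_1=\xi-\tfrac23I,\qquad Q_2=-\tau_2,\qquad \cG\xi=\eta-\tfrac12\xi,\qquad \cG\eta=-\xi-\eta.
\]
Modulo $I$, the subspace $\Range\cO^\top$ therefore corresponds to the span of $\xi,\eta,\tau_2$. The projection of $\xi$ onto $\cN_\cU$ is $\frac23\Pi$, which is not in the span of $I,\xi,\eta,\tau_2$. Hence $P_\cU$ does not preserve $\Range\cO^\top$. With the linear observability matrix, the four subspaces thus fail to span $\R^s$, for every $n\ge3$.

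With Definition \ref{def:co} and $\hat C=C$, the variables $\delta_1\xi=\tau_3$ and $\delta_1\eta=-\tau_1$ are observable as well. The $co$ variables are $\tau_1,\tau_2,\tau_3$, and the $\bar co$ variable is $\Pi-\frac2nI$. The $4(n-2)$ coherences between the two summands are $c\bar o$, and the traceless observables of the spectator levels are $\bar c\bar o$. The term $-\Pi$ in $\cG\tau_3$ gives $A_{13}\ne0$, so $\tilde A$ is not block diagonal.

\medskip
{\bf Scenario 2.} Let one field pass two atoms in succession, and let a second field couple to the second atom. With $b_1=\tau_-\otimes I$ and $b_2=I\otimes\tau_-$, take
\[
L_1=b_1+b_2,\qquad L_2=b_2,\qquad H=\mathrm{Im}(b_2^*b_1).
\]
Then $K=-\tau_3\otimes I-2I\otimes\tau_3$, and
\[
2G(u)=(u_3\tau_1+u_1\tau_2)\otimes I+I\otimes\big((u_3+u_4)\tau_1+(u_1+u_2)\tau_2\big).
\]
Identify $x$ with $x^\top X$. Let $S_1,S_2,S_{12}$ be spanned by the $\tau_i\otimes I$, the $I\otimes\tau_j$ and the $\tau_i\otimes\tau_j$, respectively. The $\imath G_\mu$ generate $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, under which these spaces are irreducible and inequivalent. Every invariant subspace is therefore a sum of some of them.

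By Lemma \ref{lem:split}, $\cG$ preserves $\M_2\otimes I$, so $S_2\oplus S_{12}$ is invariant. For $Z\in S_2$, Eqs. \eqref{eq:leak} and \eqref{eq:PR} show that the $S_{12}$ components of $\cG Z$ and $\cG^\dag Z$ are $2\imath[H,Z]$ and $-2\imath[H,Z]-(\tau_3\otimes I)Z$. Neither vanishes identically, so neither $S_{12}$ nor $S_2$ is invariant. The construction in Appendix A can thus be carried out, for $\hat C=C$, with
\[
\Range T_1=S_1,\quad \cW_1=\{u:u_1=u_3=0\},\qquad \Range T_2=S_2\oplus S_{12},\quad \cW_2=\{0\}.
\]
By Theorem \ref{thm:BAE}, a nonzero output direction $v$ is decoupled from a nonzero input direction $u$ exactly when $u_1=u_3=0$ and $v_1+v_2=v_3+v_4=0$. For instance, $Y_1-Y_2$ is a BAE measurement with respect to $W_4$, although its signal $\tau_1\otimes I$ is not a QND variable.

\medskip
{\bf Scenario 3.} Let $H=0$ and let all $L_k$ be diagonal. For each pair of levels $j<l$, the two coherences between them span an invariant plane. On it, $B(u)$ generates a rotation at the rate $G(u)_{jj}-G(u)_{ll}$, up to sign.

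First take $m=1$ and $L=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, where the differences $\lambda_j-\lambda_l$, $j<l$, are nonzero and pairwise non-parallel in $\mathbb{C}$. The rate vanishes exactly when $u_1+\imath u_2\in\R(\lambda_j-\lambda_l)$. So $n(n-1)/2$ different lines occur among the $\cW_i$.

Next take $m=n$ and $L_k=e_ke_k^\top$. Then $G(u)$ ranges over all real diagonal matrices. Given a partition of the levels, let $\cU$ consist of those $u$ for which $G(u)$ is constant on each part. Then $\cN_\cU$ is the block diagonal algebra of that partition. Hence both bounds of Corollary \ref{cor:count} are attained.

Finally, take $m=1$ and a nonzero traceless Hermitian $L$, with $\cU=\R^2$ and $\hat C=C$. The $\bar co$ variables are the multiples of $L$. If $T$ came from a unitary conjugation, $L$ would have the same spectrum as a multiple of some $\sigma_\alpha$. For $n\ge3$ this fails for generic $L$. Therefore $T$ cannot be required to be admissible in the sense of \cite[Theorem 1]{GZP26}. Nevertheless, $\tilde X$ is always an orthonormal Hermitian basis, and the transformed model describes the same quantum system in that basis.

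\section{Conclusion}\label{sec:con}

We have shown that the bilinear input-output model of every finite-level system with identity scattering has an orthogonal Kalman decomposition, and that one coordinate system serves all selections of input quadratures. The decomposition reduces decoupling and back-action evasion to a test on individual blocks. Two questions remain open here. One is whether Lemma \ref{lem:proj} has an analogue for operator-valued scattering matrices. The other is whether the series connections obtained for different input selections admit a common refinement.

\bigskip
\noindent{\bf Appendix A.}

\medskip
{\bf Proof of Theorem \ref{thm:main}.} The subspace $R_{\bar o}$ is invariant. Extend it to a maximal chain of invariant subspaces
\[
\R^s=V_0\supsetneq V_1\supsetneq\cdots\supsetneq V_r=\{0\},\qquad V_q=R_{\bar o}.
\]
Let the columns of $T_i$ be an orthonormal basis of $S_i=V_{i-1}\cap V_i^\perp$. Then $T$ is orthogonal. Changing the sign of one column if necessary, we have $\det T=1$.

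(i) For $M\in\mathbb{A}$ we have $MS_j\subset V_{j-1}=\bigoplus_{i\ge j}S_i$. Hence $T^\top MT$ is block lower triangular. If $M$ is also symmetric or skew-symmetric, then $T^\top MT$ is block diagonal. This applies to each $B_\mu$.

(ii) The formula for $R_o$ holds by construction. By Lemma \ref{lem:proj}, the symmetric matrix $P_\cU$ lies in $\mathbb{A}$. So it is block diagonal as well, which means that
\begin{equation}\label{eq:A1}
R_c(\cU)=\bigoplus_i\big(R_c(\cU)\cap S_i\big).\tag{A.1}
\end{equation}

Suppose that $\cU\subset\cW_i$. By triangularity, $M\mapsto T_i^\top MT_i$ is an algebra homomorphism on $\mathbb{A}$. It vanishes on the $B(u)$, $u\in\cU$, and hence on $\mathbb{I}_\cU$. Since $P_\cU\in\mathbb{I}_\cU$, we get $R_c(\cU)\cap S_i=\{0\}$.

Suppose that $\cU\not\subset\cW_i$. Then $R_c(\cU)\cap S_i$ contains $B(u)S_i\ne\{0\}$ for some $u\in\cU$. By \eqref{eq:A1},
\[
\big(R_c(\cU)\cap V_{i-1}\big)+V_i=\big(R_c(\cU)\cap S_i\big)\oplus V_i.
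\]
This subspace is invariant, lies in $V_{i-1}$ and strictly contains $V_i$. By maximality of the chain it equals $V_{i-1}$, so $S_i\subset R_c(\cU)$. This proves \eqref{eq:main}.

(iii) Let $i>j$. Take the $(i,j)$ block of the second identity in \eqref{eq:PR}. By (i), it reads $\tilde A_{ij}=T_i^\top\Delta T_j$. If $\cW_i\not\subset\cW_j$, then (ii) gives $S_j\subset R_c(\cW_i)$ and $S_i\perp R_c(\cW_i)$. As $R_c(\cW_i)$ is invariant, $\tilde A_{ij}=0$.

(iv) By (ii), the sum in question equals $R_c(\cW)^\perp\cap\bigcap_{\cU\not\subset\cW}R_c(\cU)$, which involves neither $\hat C$ nor $T$. $\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:four}.} Let $\cN=\cN_{\R^{2m}}$, with orthogonal projection $E$. All $L_k$ lie in $\cN'$, so $\cG Z=\imath[H,Z]$ for $Z\in\cN$. As $\cG$ preserves $\cN$, Lemma \ref{lem:E} gives $H-E(H)\in\cN'$. It follows that $\cG$ and the $\delta_\mu$ also preserve $\cN'$. The entries of $\hat CX$ lie in $\cN'$, and hence $x^\top X\in\cN'$ for every $x\in R_o$.

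By Lemma \ref{lem:proj}, the $\bar co$ variables therefore lie in the center $\cN\cap\cN'$. They commute with one another, with $H$ and with all $L_k$, so they are constant. This gives the third block row of $\tilde A$. On $\cN$, the map $\cG$ is skew-adjoint with traceless values, and the $\delta_\mu$ vanish. This gives the fourth block row and the zeros in $\tilde A_0$. The remaining zeros follow from Theorem \ref{thm:main}(i) and the invariance of $R_{\bar o}\subset\Ker\hat C$.

(i) Let $\Pi_1,\dots,\Pi_z$ be the minimal projections of the center of $\cN$. Then $d+1\le z\le n$. The Hermitian matrices in $\sum_{j\ne l}\Pi_j\M_n\Pi_l$ are orthogonal to both $\cN$ and $\cN'$. They are therefore $c\bar o$ variables, and they form a real space of dimension at least $z(z-1)\ge d(d+1)$.

(ii) If $R_o=\R^s$, then $\cN'=\M_n$. So $\cN=\mathbb{C}I$ and $R_c=\R^s$.

(iii) The three blocks vanish if and only if $\cG^\dag Z\in\cN$ for every traceless Hermitian $Z\in\cN$. For such $Z$, Eq. \eqref{eq:PR} gives $\cG^\dag Z=-\cG Z+KZ$. We have $\Tr([L_k,L_k^*]Z')=0$ for all $Z'\in\cN$, because $Z'$ commutes with $L_k$. Hence $KZ\perp\cN$, and the condition becomes $KZ=0$ for all such $Z$.

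This holds if $K=0$ or $\cN=\mathbb{C}I$. If $\cN\ne\mathbb{C}I$, choose a projection $\Pi\in\cN$ other than $0$ and $I$. Then $Z=\Pi-\frac1n(\Tr\Pi)I$ is traceless and invertible, so $KZ=0$ forces $K=0$. By Lemma \ref{lem:PR}, $K=0$ is equivalent to $A_0=0$. $\blacksquare$

\bigskip
\noindent{\bf Appendix B.}

\medskip
{\bf Proof of Theorem \ref{thm:BAE}.} The equivalence of (b) and (c) follows from \eqref{eq:main}.

(b) $\Rightarrow$ (a). Put $P^\perp=I-P_\cU$. Since $R_c(\cU)$ is invariant, $P^\perp M=P^\perp MP^\perp$ for all $M\in\mathbb{A}$. By \eqref{eq:bloch}, the vector $z=P^\perp a$ satisfies
\[
\dot z=P^\perp A_0+P^\perp\big(A+B(f)\big)z.
\]
As $P^\perp B(u)=0$ for $u\in\cU$, this equation is unchanged when $f$ is replaced by $f+g$. By (b), $v^\top Ca=v^\top Cz$.

(a) $\Rightarrow$ (b). The differences of the vectors $a(0)$ of initial states span $\R^s$. Hence the product of $v^\top C$ with the transition matrix of \eqref{eq:bloch} does not depend on $g$. Let $f$ take the values $0,f_1,\dots,f_\ell$ on consecutive intervals of lengths $t_0,\dots,t_\ell$. Let $g$ equal $u\in\cU$ on the first interval and vanish afterwards. Then
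\[
v^\top Ce^{t_\ell(A+B(f_\ell))}\cdots e^{t_1(A+B(f_1))}\big(e^{t_0(A+B(u))}-e^{t_0A}\big)=0.
\]
Differentiating once in each $t_j$ at zero gives
\[
v^\top C\big(A+B(f_\ell)\big)\cdots\big(A+B(f_1)\big)B(u)=0.
\]
The products between $C$ and $B(u)$, for $\ell\ge0$, span $\mathbb{A}$. Thus $v^\top C$ vanishes on $R_c(\cU)$.

(b) $\Rightarrow$ (d). Take $\cA=\cN_\cU$. By Lemma \ref{lem:proj}, it is a subalgebra containing $Q(v)$ for $v\in\cV$. By definition, it commutes with $G(u)$ for $u\in\cU$. Lemma \ref{lem:split} provides the splitting of the $L_k$. Since $\cG$ preserves $\cA$, Eq. \eqref{eq:leak} shows that $h\in\cA'$. So \eqref{eq:cascade} holds with $H^{(1)}=E(H-H_c)$ and $H^{(2)}=h$.

(d) $\Rightarrow$ (b). By Lemma \ref{lem:split}, all $\delta_\mu$ preserve $\cA$. For $Z\in\cA$, Eqs. \eqref{eq:leak} and \eqref{eq:bimodule} give $F\cG Z=\imath F([H^{(1)}+H^{(2)},Z])=0$, so $\cG$ preserves $\cA$ too. Also, $\delta(u)\cA=0$ for $u\in\cU$. Hence $Q(v)\in\cA\subset\cN_\cU$ for $v\in\cV$, which is (b) by Lemma \ref{lem:proj}. $\blacksquare$

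\end{document}
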